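# Universal Privacy Standards Are Martingale Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *privacy standard* is a restriction, closed under garbling, on what a signal may reveal about a sensitive characteristic. It is *universal* if, for each one-dimensional statistic, one admissible signal is best for every decision-maker who cares only about its posterior mean. We characterize the universal standards when the characteristic takes values in any standard Borel space and the state is atomless given the characteristic. A standard is universal if and only if, for some filtration that reveals the characteristic, it requires a family of martingales to remain martingales given the signal, and these share no jumps with the martingales strongly orthogonal to the family. The model has no time, and the filtration is constructed from the standard. Conditional independence is the only standard that is universal under all equivalent priors. We give applications to statistical discrimination and to disclosure in financial markets.

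**Keywords:** Privacy standard, posterior mean, quantile signal, martingale, filtration.

**JEL classification:** C11, D63, D82, D83.

## 1 Introduction

A regulator who limits the use of sensitive information rarely knows which decisions will be taken with the information that remains. A privacy rule is therefore much easier to apply if there is one best way of complying with it.

Consider a credit bureau that sells a score to many lenders. Each lender cares about expected repayment, but their costs and contracts differ. Suppose that the score must be independent of race. Strack and Yang (2024) show that all lenders then agree on the best score, namely the applicant's quantile within their group. Independence is only one possible rule, however. The regulator could bound likelihood ratios or mutual information, protect only some moments, or protect different characteristics conditional on different covariates. Under which rules do the lenders still agree?

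This paper answers that question. We call any restriction on what a signal reveals about a characteristic θ a *privacy standard*, provided that garblings of admissible signals are admissible. We do not assume that the standard is convex, closed, or imposed posterior by posterior, and θ may range over any standard Borel space. We do assume that the state is atomless given θ. A standard is *universal* if, for every real statistic of the state, some admissible signal induces posterior means that are a mean-preserving spread of those induced by any other.

Theorem 1 shows that all universal standards have the same form. Imagine that θ is revealed gradually, and that an observer keeps forecasting certain *protected* statistics of θ. A *martingale standard* admits a signal if knowing it would change none of these forecasts at any date. The standard is *separated* if a protected forecast never jumps at the same moment as the forecast of a *free* statistic, which is one that is conditionally uncorrelated with the protected ones at every date. A standard is universal if and only if it is a separated martingale standard.

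Independence is the case of one date, and conditional independence the case of two. But protected and free information may alternate any number of times, or be interleaved continuously. For example, if asset prices are continuous martingales, then every statistic has a best disclosure among those that give their recipient no trading advantage.

The main difficulty is the converse, because a privacy standard comes with no order in which θ is revealed. We first show that a universal standard fixes the posterior means of a linear space of statistics, and that this space satisfies a static analogue of optional stopping (Proposition 1). We then prove that every such space comes from a filtration (Theorem 2). Finally, if a standard is to be universal under all equivalent priors, only conditional independence remains (Theorem 3). This gives a foundation for the definition of Strack and Yang.

**Related Literature** Our starting point is Theorem 3 and Remark 2 of Strack and Yang (2024), who treat independence and conditional independence. He, Sandomirskiy and Tamuz (2023) treat a binary state, and Gaucher, Schreuder and Chzhen (2023) relate fair classification to fair regression. For two groups that the designer does not observe, Divol and Gaucher (2024) show that one score serves all thresholds exactly when the optimal classifiers are nested. We use their idea of assembling a score from nested classifiers, together with an exchange argument of the kind in Quah (2007).

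Closure under garbling is an axiom of Kifer and Lin (2012). Xu and Zhao (2025) describe the Blackwell frontier under constraints of this generality, and Yang and Yang (2026) give an envelope formula for constraints that are closed under composition. Universal optimality has mostly been studied one definition at a time. See Ghosh, Roughgarden and Sundararajan (2012), Brenner and Nissim (2014) and Zhang (2026) on differential privacy, and Wang, Zheng, Lin, Fanti and Wu (2024) on inferential privacy. Here the definition itself is the unknown.

For finitely many types, Theorem 2 is a close relative of classical characterizations of series-parallel networks (Duffin 1965; Bein, Brucker and Tamir 1985). These rest on finite combinatorics, which has no direct counterpart on an atomless space. The processes we construct are continuous-time versions of the bi-martingales of Aumann and Hart (1986). The preservation of martingales under additional information is studied by Brémaud and Yor (1978).

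## 2 Model

**States** The state is $\omega=(\theta,x)$. The sensitive characteristic $\theta$ takes values in a standard Borel space $\Theta$. The variable $x$ is uniform on $[0,1]$ and independent of $\theta$. Up to relabeling, this says that the state is atomless given $\theta$. A *statistic* is an integrable function $\phi(\omega)\in\mathbb R$. We write $L^2$ for the square-integrable functions of $\theta$ alone, and $\mathbb E[\phi;B]$ for $\mathbb E[\phi\mathbf 1_B]$.

**Signals** A signal is a random variable $s(\omega,r)$ with values in a standard Borel space, where $r$ is an independent uniform randomization device. We say that $s'$ is a *$\theta$-garbling* of $s$ if there is a Markov kernel $\Gamma$ such that $\mathbb P[s'\in B\mid\theta]=\mathbb E[\Gamma(B\mid s)\mid\theta]$ a.s. for every Borel set $B$.

Let $F_\phi(\cdot\mid\theta)$ be the conditional distribution of $\phi$, and let $q_\phi$ be the conditional quantile of $\phi$, with ties broken at random. Then $q_\phi$ is uniform and independent of $\theta$, and $\phi=F_\phi^{-1}(q_\phi\mid\theta)$ a.s. (Strack and Yang 2024, §3).

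**Definition 1** (Privacy Standard)**.** A *privacy standard* is a nonempty set of signals, called *admissible*, that contains every $\theta$-garbling of each of its elements.

**Definition 2** (Universality)**.** An admissible signal $s^\star$ is *dominant* for $\phi$ if, for every admissible $s$ and every $c\in\mathbb R$,
$$\mathbb E\big[(\mathbb E[\phi\mid s]-c)^+\big]\le\mathbb E\big[(\mathbb E[\phi\mid s^\star]-c)^+\big].$$
A standard is *universal* if every statistic has a dominant signal.

The inequalities say that $\mathbb E[\phi\mid s^\star]$ is a mean-preserving spread of $\mathbb E[\phi\mid s]$. Equivalently, $s^\star$ is optimal in every decision problem whose payoff depends on the state only through $\phi$, and is affine in $\phi$.

**Example 1** (Bounded Likelihood Ratios)**.** Let $\Theta=\{0,1\}$, and admit the signals whose likelihood ratios lie in $[2/3,3/2]$. Let $\phi$ be uniform on $\{0,1,2\}$ for type 0 and uniform on $\{0,2\}$ for type 1. It is admissible to reveal whether $\phi>1/2$, and it is admissible to reveal whether $\phi>3/2$. A dominant signal would have to reveal both. It would then identify type 0 whenever $\phi=1$, so this standard is not universal.

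## 3 Characterization of Universal Standards

**Linear Standards** Two closed subspaces $\mathcal L,\mathcal M\subseteq L^2$ are *complementary* if each consists of all elements of $L^2$ that are uncorrelated with the other. Both then contain the constants, and $\mathcal L+\mathcal M=L^2$.

**Definition 3** (Linear Standard)**.** The *linear standard* of a complementary pair $(\mathcal L,\mathcal M)$ admits $s$ if and only if $\mathbb E[m\mid s]=\mathbb E[m]$ for all $m\in\mathcal M$. Equivalently, $\mathbb P[s\in B\mid\theta]\in\mathcal L$ for all $B$.

**Definition 4** (Stopping Property)**.** A subspace $V\subseteq L^2$ has the *stopping property* if for every $y\in V$ with $\mathbb E[y]\ge0$ there is $e\in V$ with $0\le e\le y^+$ and $\mathbb E[e]=\mathbb E[y]$.

To understand the name, think of $y$ as final wealth in a fair game with continuous paths. A gambler who quits upon ruin ends with such an $e$. The definition itself makes no reference to time.

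**Lemma 1.** *For a complementary pair, $\mathcal L$ has the stopping property if and only if $\mathcal M$ does. Both are equivalent to*
$$\mathbb E[\ell^+m^+]\ge\mathbb E[\ell]\,\mathbb E[m]\quad\text{for all }\ell\in\mathcal L,\ m\in\mathcal M\text{ with nonnegative means.}\tag{1}$$

**Proposition 1.** *A privacy standard is universal if and only if it is the linear standard of a complementary pair that satisfies (1).*

Linearity follows from the reasoning in Example 1. If each of two nested events may be revealed, then universality forces the standard to permit revealing their difference. The stopping property ensures that a lender who wants to accept more applicants can do so optimally without rejecting anyone accepted before.

**Martingale Standards** A *filtration* is an increasing, right-continuous family $(\mathcal F_t)_{t\in[0,1]}$ of σ-algebras, completed by null sets, with $\mathcal F_0$ trivial and $\mathcal F_1=\sigma(\theta)$. The *forecast* of $y\in L^2$ is the right-continuous martingale $y_t=\mathbb E[y\mid\mathcal F_t]$.

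**Definition 5** (Martingale Standard)**.** Fix a filtration and a set of *protected* statistics in $L^2$. The associated *martingale standard* admits $s$ if and only if
$$\mathbb E[m\mid\mathcal F_t,s]=\mathbb E[m\mid\mathcal F_t]\quad\text{for every protected }m\text{ and every }t.$$
A statistic $\ell\in L^2$ is *free* if $\operatorname{Cov}(\ell,m\mid\mathcal F_t)=0$ for every protected $m$ and every $t$. The standard is *separated* if the forecasts of a free and a protected statistic almost surely never jump at the same time.

In the language of martingale theory, the free forecasts are those strongly orthogonal to all protected forecasts. Separation is automatic if the protected forecasts are continuous. We can now state the main result.

**Theorem 1** (Characterization of Universal Standards)**.** *A privacy standard is universal if and only if it is a separated martingale standard for some filtration and some set of protected statistics.*

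**Example 2** (Alternating Standards)**.** Let $\theta=(\theta_1,\dots,\theta_n)$ and $K\subseteq\{1,\dots,n\}$. Require that
$$s\text{ is independent of }\theta_k\text{ conditional on }(\theta_1,\dots,\theta_{k-1}),\quad\text{for every }k\in K.$$
To represent this standard, reveal $\theta_k$ at time $k/n$. For $k\in K$, protect all bounded functions of $(\theta_1,\dots,\theta_k)$ that have mean zero given $(\theta_1,\dots,\theta_{k-1})$. Protected forecasts move only at steps in $K$, and a statistic is free exactly when its forecast moves only at the other steps. The standard is thus separated, and hence universal.

**Example 3** (Continuous Alternation)**.** Let $\theta$ consist of the paths of two independent Brownian motions $Y$ and $Z$, with their joint filtration, and protect $Z_1$. This standard is universal by continuity. By martingale representation, $\mathcal L$ and $\mathcal M$ consist of constants plus integrals against $Y$ and $Z$, respectively.

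No choice of variables turns it into an instance of Example 2. Suppose it did, and that the first nontrivial step were free. Then some bounded $\ell\in\mathcal L$, nonzero and with mean zero, would satisfy $\ell Z_1\in\mathcal M$. But $\ell Z_1=\int\ell_t\,dZ_t+\int Z_t\,d\ell_t$, and the last term is a nonzero integral against $Y$. A protected first step is ruled out symmetrically.

### 3.1 From Stopping to Time

Theorem 1 follows from Proposition 1 and a result that does not mention signals. Write $[\ell,m]$ for the quadratic covariation of the forecasts of $\ell$ and $m$, starting from zero.

**Theorem 2** (A Converse to Optional Stopping)**.** *A complementary pair satisfies (1) if and only if there is a filtration in which $[\ell,m]=0$ for all $\ell\in\mathcal L$ and $m\in\mathcal M$.*

We cannot build the filtration by looking for a first piece of news, since in Example 3 there is none. The proof instead looks for *stages*, which are σ-algebras conditional on which $\mathcal L$ and $\mathcal M$ remain uncorrelated. It has three steps.

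First, we identify subspaces of $\mathcal L$ that behave like the free news arriving after a stopping time, and show that each of them determines a stage (Lemma A.5). Second, we show that if the absolute size of some free news tends to be large when a protected statistic is low, then there is a stage at which the protected forecast has already fallen and some uncertainty remains (Lemma A.6). Third, we take an earliest stage at which one of finitely many forecasts has moved by $\varepsilon$, or nothing remains to be learned. Because it is earliest, the product of a free and a protected increment must be small (Lemma A.7). Repeating this with $\varepsilon\to0$ produces the filtration.

### 3.2 Prior-Free Standards

Whether a set of signals is a privacy standard depends on the prior over $\Theta$ only through its null sets. A regulator who does not know the prior may therefore ask for one set of signals that is universal under all *equivalent* priors, meaning those with the same null sets.

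**Theorem 3** (Prior-Free Standards)**.** *A privacy standard is universal under every equivalent prior if and only if there is a random variable $y=y(\theta)$ such that the admissible signals are exactly those independent of $\theta$ conditional on $y$.*

These are the conditionally privacy-preserving signals of Strack and Yang (2024).

## 4 Optimizing over Admissible Signals

Fix a universal standard and a statistic $\phi$. For $p\in[0,1]$, let
$$\Lambda(p):=\max\{\mathbb E[\phi;B]:\ \mathbb P[B]=p\text{ and }\mathbf 1_B\text{ is admissible}\}.$$
This function is concave. Define the distribution $\overline F_\phi$ by $\int_{1-p}^1\overline F_\phi^{-1}(v)\,dv=\Lambda(p)$.

**Proposition 2** (Distributions of Posterior Means)**.** *Under a universal standard, the distributions of $\mathbb E[\phi\mid s]$ induced by admissible signals are exactly the mean-preserving contractions of $\overline F_\phi$. If $\phi$ is square-integrable, every admissible signal that minimizes $\mathbb E[(\phi-\mathbb E[\phi\mid s])^2]$ is dominant.*

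A sender whose payoff depends on the posterior mean thus faces a single majorization constraint, and can use the methods of Kleiner, Moldovanu and Strack (2021). By Theorem 1, this reduction is available for all statistics only under separated martingale standards. For alternating standards, the upper bound has a closed form.

**Proposition 3** (Alternating Standards)**.** *In Example 2, let $G_n=F_\phi(\cdot\mid\theta)$. For $k=n,\dots,1$, define*
$$\begin{aligned}G_{k-1}^{-1}(v)&=\mathbb E[G_k^{-1}(v)\mid\theta_1,\dots,\theta_{k-1}]&&\text{if }k\in K,\\ G_{k-1}(z)&=\mathbb E[G_k(z)\mid\theta_1,\dots,\theta_{k-1}]&&\text{if }k\notin K.\end{aligned}$$
*Then $\overline F_\phi=G_0$.*

In words, one averages quantile functions over protected variables and distribution functions over free variables.

## 5 Economic Applications

### 5.1 Statistical Discrimination

Suppose that a credit score must be independent of race. It may use education, but it must reveal nothing about health beyond what race and education already imply. This is Example 2 with $\theta=(\text{race},\text{education},\text{health})$ and $K=\{1,3\}$. In general, it is not a single conditional independence requirement.

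All lenders whose payoffs are affine in repayment nevertheless agree on the best score. Its posterior mean distribution is found by averaging quantile functions over health, distribution functions over education, and quantile functions over race. By Proposition 2, the bureau obtains such a score by minimizing squared prediction error subject to the rule. It needs no information about the lenders.

### 5.2 Disclosure without Inside Information

A firm wants to inform its suppliers about future demand $\phi$ without giving them an advantage in financial markets. Let $\theta$ be the history of public information, with filtration $(\mathcal F_t)$, and let asset prices be square-integrable martingales. Call a signal *market-neutral* if prices remain martingales for someone who observes it at time zero. Equivalently, no bounded strategy with finitely many trading dates earns an expected profit by using it.

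**Corollary 1.** *If prices are continuous, then every statistic has a dominant market-neutral signal.*

This is Theorem 1 with terminal prices as the protected statistics. Markets need not be complete, and other public news may jump.

The conclusion can fail when prices jump. Suppose that $\theta$ is a single return $R$ with mean zero and support $\{-1,1,2\}$, so that $\mathcal M$ is spanned by $1$ and $R$. The only element of $\mathcal M$ that has mean $3/2$ and vanishes at $R=2$ is $\frac34(2-R)$. It exceeds $(3/2-R)^+$ at $R=1$, so the stopping property fails. Separation therefore cannot be dropped from Theorem 1.

## 6 Discussion

### 6.1 Relation to Differential Privacy

Differential privacy, inferential privacy and bounds on mutual information, each with a positive budget, admit every binary signal whose conditional probabilities are uniformly close enough to $1/2$. If a linear standard admits all these signals, then $\mathcal L=L^2$. By Proposition 1, such a standard is universal only if it imposes no restriction at all.

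This does not rule out dominant signals for particular statistics. Wang et al. (2024), for instance, find one under inferential privacy when both the statistic and the characteristic are binary.

### 6.2 Scope of the Characterization

We hold the standard fixed as the statistic varies. Criteria that are defined through the outcome being predicted, such as equalized odds, thus raise a different question. The filtration in Theorem 1 need not be unique, and our construction of it uses Zorn's lemma. We give a closed form for $\overline F_\phi$ only when there are finitely many steps.

## 7 Conclusion

When the state is atomless given the sensitive characteristic, the standards that always admit a best signal for posterior means are the separated martingale standards. Without knowledge of the prior, only conditional independence has this property. A natural next question is how to compute dominant signals when protected and free news alternate continuously.

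## Appendix

Relations between random variables hold almost surely, and σ-algebras are completed by null sets. We write $\mathbb E_{\mathcal A}$ for conditional expectation, $V_+$ for the nonnegative elements of $V$, and $\mathcal L_0,\mathcal M_0$ for the mean-zero elements of $\mathcal L,\mathcal M$. Thus $\mathcal M=\mathcal L_0^\perp$ and $\mathcal L=\mathcal M_0^\perp$. The space $L^2$ is separable, and its order intervals $[a,b]$ are convex and weakly compact.

**Lemma A.1.** *Let $V\subseteq L^2$ be a closed subspace and $y\in L^2$. There is $e\in y+V$ with $0\le e\le y^+$ if and only if $\mathbb E[y^+w^+]\ge\mathbb E[yw]$ for all $w\in V^\perp$.*

*Proof.* Such an $e$ exists if and only if the projection of $y$ onto $V^\perp$ belongs to the projection of $[0,y^+]$. The latter set is convex and weakly compact, with support function $w\mapsto\mathbb E[y^+w^+]$. ∎

**Proof of Lemma 1.** Apply Lemma A.1 with $V=\mathcal L_0$ and $y=\ell$, where $\mathbb E[\ell]\ge0$. The condition becomes $\mathbb E[\ell^+m^+]\ge\mathbb E[\ell]\mathbb E[m]$ for all $m\in\mathcal M$, which is automatic when $\mathbb E[m]<0$. So the stopping property of $\mathcal L$ is equivalent to (1), and (1) is symmetric. ∎

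**Lemma A.2.** *If a closed subspace $V$ contains the constants and has the stopping property, then its bounded elements are dense in it.*

*Proof.* Let $y\in V$ and $n\ge|\mathbb E[y]|$. The stopping property for $y+n$ gives $y'\in V$ with the same mean as $y$ and $-n\le y'\le\max\{y,-n\}$. The difference $\delta=y-y'$ satisfies $\delta^-\le(y+n)^-$, $\delta^+\le(y+n)^+$ and $\mathbb E[\delta^+]=\mathbb E[\delta^-]$. Hence
$$\mathbb E[\delta^2]\le\mathbb E[y^2;y<-n]+2n\,\mathbb E[\delta^+]+4\,\mathbb E[y^2;y>n]\le4\,\mathbb E[y^2;|y|>n],$$
which tends to zero. The same argument applied to $-y'$ approximates $y'$ by elements bounded on both sides. ∎

**Proof of Proposition 1.** *Sufficiency.* Let $\mathcal T=\mathcal L\cap[0,1]$, fix $\phi$, and define
$$\Phi(a)=\mathbb E\Big[\int_{1-a(\theta)}^1F_\phi^{-1}(v\mid\theta)\,dv\Big].$$
The inner integral is concave in $a(\theta)$, and $\Phi$ is continuous on $\mathcal T$ because $\phi$ is integrable. Every event $B$ with $\mathbb P[B\mid\theta]=a$ satisfies $\mathbb E[\phi;B]\le\Phi(a)$, with equality for $B=\{q_\phi\ge1-a\}$. Hence
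$$\Lambda(p)=\max\{\Phi(a):a\in\mathcal T,\ \mathbb E[a]=p\}.$$
This function is concave, and the set $O_p$ of maximizers is nonempty and weakly compact.

Let $p<p'$, $a\in O_p$ and $b\in O_{p'}$. Choose $e\in\mathcal L$ with $0\le e\le(b-a)^+$ and $\mathbb E[e]=p'-p$. Both $a+e$ and $b-e$ lie pointwise between $a$ and $b$. So they belong to $\mathcal T$, and concavity gives
$$\Phi(a+e)+\Phi(b-e)\ge\Phi(a)+\Phi(b).$$
Their means are $p'$ and $p$, and therefore $a+e\in O_{p'}$. It follows that every finite set of levels has an increasing selection of maximizers. By compactness of $\prod_pO_p$, there is a selection $(a_p)_{p\in[0,1]}$ with $a_p\le a_{p'}$ whenever $p<p'$.

Let $s^\star=\inf\{p\in\mathbb Q\cap[0,1]:q_\phi\ge1-a_p\}$. Since $\mathbb E[a_p]=p$, the events $\{s^\star\le p\}$ and $\{q_\phi\ge1-a_p\}$ agree a.s. for each $p$. Thus $s^\star$ is uniform and $\mathbb E[m;s^\star\le p]=p\,\mathbb E[m]$ for all $m\in\mathcal M$. So $s^\star$ is admissible. Given an admissible $s$ and $c\in\mathbb R$, put $B=\{\mathbb E[\phi\mid s]>c\}$ and $p=\mathbb P[B]$. Then
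$$\mathbb E\big[(\mathbb E[\phi\mid s]-c)^+\big]=\mathbb E[\phi-c;B]\le\Lambda(p)-cp=\mathbb E[\phi-c;s^\star\le p]\le\mathbb E\big[(\mathbb E[\phi\mid s^\star]-c)^+\big].$$

*Necessity.* Fix a universal standard. Let $\mathcal T$ be the set of functions $a:\Theta\to[0,1]$ for which $\mathbf 1\{x\le a(\theta)\}$ is admissible. By Definition 1, $\mathbf 1_B$ is admissible if and only if $\mathbb P[B\mid\theta]\in\mathcal T$. Also, $\mathbb E[\psi(s)\mid\theta]\in\mathcal T$ for every admissible $s$ and measurable $\psi$ with values in $[0,1]$. So $\mathcal T$ contains the constants in $[0,1]$, and with $a$ it contains $1-a$ and $\lambda a$ for $\lambda\in[0,1]$.

*Step 1. Let $s^\star$ be dominant for a bounded $\phi$, and let $\mathbb P[\phi=c]=0$. If $\mathbb P[\phi>c\mid\theta]$ lies in the closure of $\mathcal T$, then $\{\phi>c\}\in\sigma(s^\star)$.*

Take $a_n\in\mathcal T$ converging to this conditional probability. The indicators of $B_n=\{q_\phi\ge1-a_n\}$ are admissible, and $\mathbb E[\phi-c;B_n]\to\mathbb E[(\phi-c)^+]$. By dominance, $B=\{\mathbb E[\phi\mid s^\star]>c\}$ satisfies $\mathbb E[\phi-c;B]\ge\mathbb E[(\phi-c)^+]$. Hence $B=\{\phi>c\}$.

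*Step 2. $\mathcal T$ is closed, and $\mathcal T=D\cap[0,1]$, where $D$ is the linear span of $\mathcal T$.*

For closedness, apply Step 1 to $\phi=\mathbf 1\{x\le a\}$ with $a$ in the closure. If $a\le b$ both belong to $\mathcal T$, Step 1 for $\phi=\mathbf 1\{x\le a\}+\mathbf 1\{x\le b\}$ gives $b-a\in\mathcal T$. Taking complements, $\mathcal T$ contains every sum of its elements that is at most one. Consequently, each $d\in D$ equals $n(b-a)$ for some $a,b\in\mathcal T$ and $n\in\mathbb N$. If $0\le d\le1$, then $d/n\in\mathcal T$, and adding $n$ copies gives $d\in\mathcal T$.

*Step 3. $D$ has the stopping property.*

It suffices to consider $d\in D$ with $|d|\le1/2$ and $\mathbb E[d]>0$. For $\eta\in(0,1)$, let
$$\phi=\begin{cases}1+\eta&\text{if }x\le1/2,\\1&\text{if }1/2<x\le1/2+d^+,\\-1/\eta&\text{otherwise.}\end{cases}$$
Let $s^\star$ be dominant and $B=\{\mathbb E[\phi\mid s^\star]>0\}$. By Step 1, $s^\star$ reveals $\{x\le1/2\}$, so $e_\eta=\mathbb P[B\cap\{x>1/2\}\mid\theta]$ belongs to $\mathcal T$. The event $\{x\le1/2+d\}$ has an admissible indicator, and $\phi\ge1$ on it. Dominance therefore gives the first inequality in
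$$\tfrac12+\mathbb E[d]\le\mathbb E[\phi;B]\le\tfrac{1+\eta}2+\mathbb E[e_\eta]-\eta^{-1}\mathbb E[(e_\eta-d^+)^+].$$
As $\eta\to0$, any weak cluster point $e$ of $e_\eta$ lies in the closed convex set $\mathcal T$, and satisfies $e\le d^+$ and $\mathbb E[e]\ge\mathbb E[d]$. Multiplying $e$ by $\mathbb E[d]/\mathbb E[e]$ proves the claim.

*Step 4. The standard is linear and satisfies (1).*

Let $\mathcal L$ be the closure of $D$ and $\mathcal M=\mathcal L_0^\perp$. For $d\in D$ with nonnegative mean, Step 3 gives $\mathbb E[d^+m^+]\ge\mathbb E[em]=\mathbb E[d]\mathbb E[m]$. Then (1) follows by continuity.

Next let $a\in\mathcal L\cap[0,1]$, and take $d_n\in D$ with the same mean and $d_n\to a$. Apply Step 3 to $d_n$ to obtain $e_n$, and to $1-e_n$ to obtain $e_n'$. Then $1-e_n'\in D\cap[0,1]$, and
$$\mathbb E|e_n-d_n|\le2\,\mathbb E[d_n^-]\to0,\qquad\mathbb E|1-e_n'-e_n|\le2\,\mathbb E[(e_n-1)^+]\to0.$$
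By Step 2, $a\in\mathcal T$. Hence $\mathcal T=\mathcal L\cap[0,1]$, and every admissible signal belongs to the linear standard.

Conversely, let $s$ belong to the linear standard. After a Borel embedding, $s$ takes values in $[0,1]$. Choose $\phi(\theta,x)$ with the same conditional distribution given $\theta$ as $s$. Step 1 applies to all but countably many $c$, so $\phi$ is a function of its dominant signal. Thus $s$ is a $\theta$-garbling of an admissible signal. ∎

In Lemmas A.3 to A.7, $(\mathcal L,\mathcal M)$ is a complementary pair satisfying (1). By symmetry, each lemma also holds with $\mathcal L$ and $\mathcal M$ exchanged.

**Definition A.1.** A σ-algebra $\mathcal A\subseteq\sigma(\theta)$ is a *stage* if $\operatorname{Cov}(\ell,m\mid\mathcal A)=0$ for all $\ell\in\mathcal L$ and $m\in\mathcal M$. We then write $\mathcal L(\mathcal A)=\{\ell\in\mathcal L:\mathbb E_{\mathcal A}\ell=0\}$, and define $\mathcal M(\mathcal A)$ likewise.

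The trivial σ-algebra and $\sigma(\theta)$ are stages.

**Lemma A.3.**

*(i) If $\mathcal A$ is a stage, $\ell\in\mathcal L$, and $h$ is bounded and $\mathcal A$-measurable, then $h(\ell-\mathbb E_{\mathcal A}\ell)\in\mathcal L_0$. In particular, $\mathbb E_{\mathcal A}\ell\in\mathcal L$.*

*(ii) If $\mathcal B$ is a stage, the $\mathcal B$-measurable elements of $\mathcal L$ and $\mathcal M$ form a complementary pair in $L^2(\mathcal B)$ that satisfies (1). Its stages are the stages of $(\mathcal L,\mathcal M)$ contained in $\mathcal B$.*

*(iii) The intersection of a chain of stages is a stage.*

*Proof.* For (i), note that $\mathbb E[h(\ell-\mathbb E_{\mathcal A}\ell)m]=\mathbb E[h\operatorname{Cov}(\ell,m\mid\mathcal A)]=0$ for all $m\in\mathcal M$. Part (ii) follows from (i) and the law of total covariance. For (iii), separability implies that the intersection equals that of a decreasing sequence in the chain. Reverse martingale convergence then applies to $\ell$, $m$ and $\ell m$. ∎

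**Definition A.2.** A closed subspace $\mathcal N\subseteq\mathcal L_0$ is a *tail* if
$$\mathbb E[(d+\gamma)^+w^+]\ge\mathbb E[dw]\quad\text{for all }d\in\mathcal L_+,\ \gamma\in\mathcal N,\ w\in\mathcal N^\perp.\tag{A.1}$$

By Lemma A.1, this is equivalent to the following property.

**(P)** For all $d\in\mathcal L_+$ and $\gamma\in\mathcal N$, there is $\gamma'\in\mathcal N$ with $0\le d+\gamma'\le(d+\gamma)^+$.

It also implies a dual property.

**(D)** For all $d\in\mathcal L_+$ and $w\in\mathcal N^\perp$, there is $e\in\mathcal N^\perp$ with $0\le e\le w^+$ and $\mathbb E[de]=(\mathbb E[dw])^+$.

Indeed, if $\mathbb E[dw]\le0$, take $e=0$. Otherwise apply Lemma A.1 with $y=w$ and $V^\perp=\mathcal N+\mathbb Rd$. The required inequality for $cd+\gamma$ is (A.1) if $c>0$, and is trivial if $c\le0$.

Taking $d=1$ in (D) shows that $\mathcal N^\perp$ has the stopping property. By Lemma A.2, its nonnegative elements span a dense subspace of it.

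**Lemma A.4.** *If $\mathcal A$ is a stage, then $\mathcal L(\mathcal A)$ is a tail.*

*Proof.* Take $d,\gamma,w$ as in (A.1). Put $y=d+\gamma$, $\bar y=\mathbb E_{\mathcal A}y\ge0$ and $\bar w=\mathbb E_{\mathcal A}w$. Write $w=\ell+m$ with $\ell\in\mathcal L$ and $m\in\mathcal M$. The element $\ell-\mathbb E_{\mathcal A}\ell$ of $\mathcal L(\mathcal A)$ is orthogonal to $w$, $m$ and $\mathbb E_{\mathcal A}\ell$, so it vanishes. Thus $w-\bar w=m-\mathbb E_{\mathcal A}m$, and
$$\mathbb E[dw]=\mathbb E[yw]=\mathbb E[\bar y\bar w].$$

Let $B\in\mathcal A$ be contained in $\{\bar y>\delta,\bar w>\delta\}$ for some $\delta>0$. By Lemma A.3(i),
$$1+\mathbf 1_B\frac{y-\bar y}{\bar y}\in\mathcal L\quad\text{and}\quad1+\mathbf 1_B\frac{w-\bar w}{\bar w}\in\mathcal M.$$
Both have mean one, so (1) gives $\mathbb E[y^+w^+/(\bar y\bar w);B]\ge\mathbb P[B]$. Hence $\mathbb E_{\mathcal A}[y^+w^+]\ge\bar y\bar w$ wherever $\bar y\bar w>0$. Elsewhere this inequality is trivial. Taking expectations proves (A.1). ∎

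**Lemma A.5.** *If $\mathcal N$ is a tail, then $\mathcal A_{\mathcal N}=\{A\in\sigma(\theta):\mathbf 1_A\mathcal N\subseteq\mathcal N\}$ is a stage, and $\mathcal N=\mathcal L(\mathcal A_{\mathcal N})$.*

*Proof.* Write $\mathcal A=\mathcal A_{\mathcal N}$ and $\mathcal W=\mathcal N^\perp$. The family $\mathcal A$ is closed under complements, finite intersections and monotone limits, so it is a σ-algebra. Multiplication by $\mathbf 1_A$ is self-adjoint, so $A\in\mathcal A$ if and only if $\mathbf 1_A\mathcal W\subseteq\mathcal W$. Since elements of $\mathcal N$ have mean zero, $\mathbb E_{\mathcal A}\gamma=0$ for all $\gamma\in\mathcal N$.

Fix $d\in\mathcal L\cap[0,1]$. We will find an $\mathcal A$-measurable $f$ with $d-f\in\mathcal N$.

For $w\in\mathcal W_+$ and $\lambda\ge0$, let $u(w,\lambda)$ maximize $\mathbb E[(d-\lambda)u]$ over the weakly compact set $\mathcal W\cap[0,w]$. By optimality, every $v\in\mathcal W_+$ satisfies
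$$\mathbb E[dv]\ge\lambda\mathbb E[v]\ \text{ if }v\le u(w,\lambda),\qquad\mathbb E[dv]\le\lambda\mathbb E[v]\ \text{ if }v\le w-u(w,\lambda).\tag{A.2}$$
We claim that, for all $w,w'\in\mathcal W_+$ and $0\le\lambda<\lambda'$,
$$\min\{u(w',\lambda'),\ w-u(w,\lambda)\}=0.\tag{A.3}$$
Call the two terms $a$ and $b$, and call their minimum $\psi$. Define the finite numbers
$$\alpha=\inf\{\mathbb E[v]:v\in\mathcal W,\ v\ge\psi\},\qquad\beta=\inf\{\mathbb E[dv]:v\in\mathcal W,\ v\ge\psi\}.$$
Let $v\in\mathcal W$ with $v\ge\psi$. Apply (D) to $d$ and $a-v$, and subtract the resulting $e$ from $a$. This gives $v'\in\mathcal W$ with $\psi\le\min\{a,v\}\le v'\le a$ and $\mathbb E[dv']\le\mathbb E[dv]$. By (A.2),
$$\mathbb E[dv]\ge\mathbb E[dv']\ge\lambda'\mathbb E[v']\ge\lambda'\alpha.$$
In the same way, (D) for $1$ and $b-v$ gives $v''\in\mathcal W$ with $\psi\le v''\le b$ and $\mathbb E[v'']\le\mathbb E[v]$. By (A.2),
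$$\beta\le\mathbb E[dv'']\le\lambda\mathbb E[v'']\le\lambda\mathbb E[v].$$
Taking infima over $v$ yields $\lambda'\alpha\le\beta\le\lambda\alpha$. So $\alpha=0$, and (A.3) follows from $\mathbb E[\psi]\le\alpha$.

Now let $f=\sup\{\lambda\in\mathbb Q_+:u(1,\lambda)>0\}$, with $\sup\varnothing=0$. Since $u(1,\lambda)=0$ for $\lambda>1$, we have $0\le f\le1$. By (A.3), $u(w,\lambda)=w$ on $\{f>\lambda\}$ and $u(w,\lambda)=0$ on $\{f<\lambda\}$. So if $\lambda\ge0$ is not an atom of $f$,
$$w\mathbf 1\{f>\lambda\}=u(w,\lambda)\in\mathcal W\quad\text{for all }w\in\mathcal W_+.$$
As $\mathcal W_+$ spans a dense subspace of $\mathcal W$, this shows that $f$ is $\mathcal A$-measurable.

For non-atoms $\lambda<\lambda'$, apply (A.2) to $v=w\mathbf 1\{\lambda<f\le\lambda'\}$ to obtain $\lambda\mathbb E[v]\le\mathbb E[dv]\le\lambda'\mathbb E[v]$. Similarly, $0\le\mathbb E[dv]\le\lambda\mathbb E[v]$ for $v=w\mathbf 1\{f\le\lambda\}$. Summing over ever finer partitions gives $\mathbb E[dw]=\mathbb E[fw]$ for all $w\in\mathcal W_+$. Hence $d-f\in\mathcal N$, and so $f=\mathbb E_{\mathcal A}d$.

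By Lemma A.2 and linearity, $\ell-\mathbb E_{\mathcal A}\ell\in\mathcal N$ for every $\ell\in\mathcal L$. For $A\in\mathcal A$, the element $\mathbf 1_A(\ell-\mathbb E_{\mathcal A}\ell)$ then lies in $\mathcal N\subseteq\mathcal L_0$ and is orthogonal to $\mathcal M$. Thus $\mathcal A$ is a stage and $\mathcal N=\mathcal L(\mathcal A)$. ∎

**Lemma A.6.** *Let $\mathcal A_0$ be a stage and $g\in\mathcal M$. Suppose that $\mathbb E[g|\gamma_0|]<0$ for some $\gamma_0\in\mathcal L(\mathcal A_0)$. Then there are a stage $\mathcal A$ with $\mathcal A_0\subseteq\mathcal A\subsetneq\sigma(\theta)$ and a set $H\in\mathcal A$ such that $\mathbb E_{\mathcal A}g\le0$ on $H$, and $\mathcal A$ contains every measurable subset of $H^c$.*

*Proof.* Write $\mathcal N_0=\mathcal L(\mathcal A_0)$.

*Step 1. There are a nonzero $\ell\in\mathcal N_0$ and some $z\in\mathcal N_0^\perp$ with $g-z\le0$ on $\{\ell>0\}$ and $g+z\le0$ on $\{\ell<0\}$.*

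Let $(a,b)=(g,|g|)$ on $\{\gamma_0\ge0\}$, and $(a,b)=(|g|,g)$ elsewhere. Since $a+b\ge0$, the functional
$$J(\gamma)=\mathbb E\big[\tfrac12\gamma^2+a\gamma^++b\gamma^-\big]$$
is convex. It is also continuous and coercive on $L^2$, so it has a minimizer $\ell$ on $\mathcal N_0$. We have $\ell\ne0$, because $J(\delta\gamma_0)=\delta\,\mathbb E[g|\gamma_0|]+O(\delta^2)<0$ for small $\delta>0$.

By the first-order condition for a continuous convex functional on a subspace, $J$ has a subgradient $z\in\mathcal N_0^\perp$ at $\ell$. A subgradient of an integral functional is a.s. a subgradient of the integrand. Hence $z=\ell+a\ge g$ on $\{\ell>0\}$, and $z=\ell-b\le-g$ on $\{\ell<0\}$.

*Step 2. Construction of $\mathcal A$ and $H$.*

Consider the tails $\mathcal N\subseteq\mathcal N_0$ with $\ell\in\mathcal N$ and $\mathcal A_0\subseteq\mathcal A_{\mathcal N}$. By Lemmas A.3(i) and A.4, $\mathcal N_0$ is one of them. So is the intersection of any chain of them, because the sets of solutions $\gamma'$ in (P) are nested, nonempty and weakly compact. By Zorn's lemma, there is a minimal such tail $\mathcal N$.

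By Lemma A.5, $\mathcal A=\mathcal A_{\mathcal N}$ is a stage. It differs from $\sigma(\theta)$, since $\mathbb E_{\mathcal A}\ell=0\ne\ell$. Let $H=\bigcup_n\{\gamma_n\ne0\}$ for a dense sequence $(\gamma_n)_{n\ge1}$ in $\mathcal N$. All elements of $\mathcal N$ vanish outside $H$. Therefore every measurable subset of $H^c$ belongs to $\mathcal A$, and so does $H$.

*Step 3. If $e\in\mathcal N^\perp$ is nonnegative and $e\ell=0$, then $e=0$ on $H$.*

The closed subspace $\mathcal N'=\{\gamma\in\mathcal N:e\gamma=0\}$ contains $\ell$ and is invariant under multiplication by indicators of sets in $\mathcal A_0$. Given $d\in\mathcal L_+$ and $\gamma\in\mathcal N'$, take $\gamma'\in\mathcal N$ from (P). On $\{e>0\}$ we have $\gamma=0$, and hence $\gamma'\le0$. Since $\mathbb E[e\gamma']=0$, it follows that $\gamma'\in\mathcal N'$. So $\mathcal N'$ is a tail, and minimality gives $\mathcal N'=\mathcal N$.

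*Step 4. $\mathbb E_{\mathcal A}g\le0$ on $H$.*

Let $w$ be $g-z$ or $g+z$. Both belong to $\mathcal N^\perp$. Suppose that $B=H\cap\{\mathbb E_{\mathcal A}w>0\}$ has positive probability. Since $B\in\mathcal A$, the function $w\mathbf 1_B$ lies in $\mathcal N^\perp$ and has positive mean. By (D), there is a nonzero $e\in\mathcal N^\perp$ with $0\le e\le w^+\mathbf 1_B$.

By Step 1, $e$ vanishes on $\{\ell>0\}$ or on $\{\ell<0\}$. Together with $\mathbb E[e\ell]=0$, this gives $e\ell=0$. Step 3 now implies $e=0$, a contradiction. Thus $\mathbb E_{\mathcal A}[g\pm z]\le0$ on $H$, and adding the two inequalities completes the proof. ∎

**Lemma A.7.** *Let $\mathcal A_0\subseteq\mathcal B$ be stages, let $\mathcal Z$ be a finite set of bounded elements of $\mathcal L\cup\mathcal M$, and let $\varepsilon>0$. There is a stage $\mathcal A$ between $\mathcal A_0$ and $\mathcal B$ with the following properties, where $\Delta z=\mathbb E_{\mathcal A}z-\mathbb E_{\mathcal A_0}z$.*

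*(i) On the event $U(\mathcal A)=\{\max_{z\in\mathcal Z}|\Delta z|<\varepsilon\}$, we have $\mathbb E_{\mathcal A}y=y$ for every $y\in L^2(\mathcal B)$.*

*(ii) $\mathbb E[(\Delta\ell\,\Delta m)^2]\le\varepsilon^2\,\mathbb E[(\Delta\ell)^2+(\Delta m)^2]$ for all $\ell\in\mathcal Z\cap\mathcal L$ and $m\in\mathcal Z\cap\mathcal M$.*

*Proof.* Consider the stages between $\mathcal A_0$ and $\mathcal B$ that satisfy (i). One of them is $\mathcal B$. Suppose that a sequence $\mathcal A_n$ of them decreases to $\mathcal A$. By reverse martingale convergence, almost every point of $U(\mathcal A)$ eventually lies in $U(\mathcal A_n)$, and $\mathbb E_{\mathcal A_n}y\to\mathbb E_{\mathcal A}y$ a.s. So $\mathcal A$ satisfies (i). By separability, Lemma A.3(iii) and Zorn's lemma, there is a minimal such stage $\mathcal A$.

We now work with the pair restricted to $L^2(\mathcal A)$, as in Lemma A.3(ii). Let $\mathcal N$ and $\mathcal N^*$ be the $\mathcal A$-measurable elements of $\mathcal L(\mathcal A_0)$ and $\mathcal M(\mathcal A_0)$. Fix $m\in\mathcal Z\cap\mathcal M$. We claim that
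$$\big|\mathbb E[\Delta m\,|\gamma|]\big|\le\varepsilon\,\mathbb E|\gamma|\quad\text{for all }\gamma\in\mathcal N.\tag{A.4}$$
Otherwise Lemma A.6 applies to $g=\varepsilon+\Delta m$ or to $g=\varepsilon-\Delta m$. It gives a stage $\mathcal A'$ with $\mathcal A_0\subseteq\mathcal A'\subsetneq\mathcal A$ and a set $H$. On $H$ we have $|\mathbb E_{\mathcal A'}m-\mathbb E_{\mathcal A_0}m|\ge\varepsilon$, and outside $H$ the operators $\mathbb E_{\mathcal A'}$ and $\mathbb E_{\mathcal A}$ agree. Hence $U(\mathcal A')\subseteq U(\mathcal A)\setminus H$, and $\mathcal A'$ satisfies (i). This contradicts minimality and proves (A.4).

Since $\mathbb E[\gamma]=\mathbb E[\Delta m\,\gamma]=0$, inequality (A.4) also holds with $\gamma^+$ in place of $|\gamma|$. Let $\gamma\in\mathcal N$ and $c>0$. By Lemma A.4 and (P), there is $\gamma'\in\mathcal N$ with $0\le c+\gamma'\le(c-\gamma)^+$. Then $(\gamma+\gamma')^+=(\gamma-c)^+$, so
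$$\big|\mathbb E[\Delta m\,(\gamma-c)^+]\big|\le\varepsilon\,\mathbb E[(\gamma-c)^+].$$
Integrate over $c>0$, for both $\gamma$ and $-\gamma$, to obtain $|\mathbb E[\Delta m\,\gamma^2]|\le\varepsilon\,\mathbb E[\gamma^2]$. By polarization,
$$|\mathbb E[\Delta m\,\gamma\tilde\gamma]|\le\varepsilon\|\gamma\|\|\tilde\gamma\|\quad\text{for all }\gamma,\tilde\gamma\in\mathcal N.$$
Taking $\gamma=\Delta\ell$ shows that the projection of $\Delta\ell\,\Delta m$ onto $\mathcal N$ has norm at most $\varepsilon\|\Delta\ell\|$. By symmetry, its projection onto $\mathcal N^*$ has norm at most $\varepsilon\|\Delta m\|$.

Finally, $\Delta\ell\,\Delta m$ is $\mathcal A$-measurable, and it has conditional mean zero given the stage $\mathcal A_0$. So it lies in the orthogonal sum $\mathcal N\oplus\mathcal N^*$, and (ii) follows. ∎

We use the following standard facts about square-integrable martingales (Protter 2005, Chapters II and IV).

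- The process $\ell_tm_t-[\ell,m]_t$ is a martingale.
- The process $[\ell,m]$ is the covariation of the continuous martingale parts plus the sum of the products of the jumps.
- The Kunita–Watanabe inequality gives $\mathbb E|[\ell,m]_t|\le\|\ell\|\|m\|$.
- Sums of products of increments converge in probability to $[\ell,m]_1$ along partitions whose mesh tends to zero.

**Proof of Theorem 2.** Suppose first that $[\ell,m]=0$. The processes $X_t=\ell_t^+$ and $Y_t=m_t^+$ are nonnegative submartingales with no common jumps. By the Meyer–Tanaka formula, their continuous martingale parts are integrals against those of $\ell_t$ and $m_t$. Hence $[X,Y]=0$, and integration by parts gives
$$XY=X_0Y_0+\int X_-\,dY+\int Y_-\,dX.$$
So $XY$ is a local submartingale. It is dominated by $\sup_t|\ell_t|\sup_t|m_t|$, which is integrable by Doob's inequality. Thus $\mathbb E[X_1Y_1]\ge X_0Y_0$, which gives (1).

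Conversely, assume (1). By Lemma A.2, there are increasing finite sets $\mathcal Z_n$ of bounded elements of $\mathcal L\cup\mathcal M$ whose union contains a dense subset of each space. For a finite chain $\mathcal C$ of stages, put
$$R_{\mathcal C}(\ell,m)=\sum\Delta\ell\,\Delta m,$$
where the increments of conditional expectations are taken between consecutive stages. The summands are martingale differences, so $\mathbb E[R_{\mathcal C}^2]=\sum\mathbb E[(\Delta\ell\,\Delta m)^2]$ for bounded $\ell$ and $m$.

Let $\mathcal C_0$ consist of the trivial σ-algebra and $\sigma(\theta)$. We obtain $\mathcal C_n$ by refining $\mathcal C_{n-1}$. Between each consecutive pair $\mathcal A_0\subseteq\mathcal B$, apply Lemma A.7 $N$ times in succession, with $\mathcal Z_n$ and $\varepsilon=1/n$. This gives
$$\mathcal A_0\subseteq\mathcal A_1\subseteq\dots\subseteq\mathcal A_N\subseteq\mathcal B.$$
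By Lemma A.7(i), the increments from $\mathcal A_N$ to $\mathcal B$ vanish unless each of the first $N$ steps moves some forecast by at least $1/n$. By orthogonality of increments, this event has probability at most $n^2\sum_{z\in\mathcal Z_n}\|z\|^2/N$. The increments are bounded, so for large $N$ Lemma A.7(ii) gives
$$\mathbb E[R_{\mathcal C_n}(\ell,m)^2]\le\frac{\|\ell\|^2+\|m\|^2}{n^2}+\frac1n\quad\text{for }\ell\in\mathcal Z_n\cap\mathcal L,\ m\in\mathcal Z_n\cap\mathcal M.\tag{A.5}$$

Enumerate the distinct stages in the chain $\bigcup_n\mathcal C_n$ as $(\mathcal A^j)$, and choose weights $\pi_j>0$ that sum to one. Let $\tau_j$ be the total weight of the stages strictly contained in $\mathcal A^j$, and put $I_j=[\tau_j,\tau_j+\pi_j)$. Define
$$\mathcal F_t=\bigcap\{\mathcal A^j:\tau_j+\pi_j>t\}\ \text{ for }t<1,\qquad\mathcal F_1=\sigma(\theta).$$
This is a filtration, and it equals $\mathcal A^j$ on $I_j$. By Lemma A.3(iii), each $\mathcal F_t$ is a stage.

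The total length of the intervals that belong to $\mathcal C_n$ tends to one. So there are partitions of $[0,1]$ with vanishing mesh such that the $n$th partition meets each of these intervals, and has no other points except $1$. Along it, the sum of products of increments equals $R_{\mathcal C_n}$. By (A.5), $[\ell,m]_1=0$ on dense subsets of $\mathcal L$ and $\mathcal M$. The Kunita–Watanabe inequality extends this to all $\ell$ and $m$. Finally, $\ell_t\in\mathcal L$ by Lemma A.3(i), and its forecast is that of $\ell$ stopped at $t$. Hence $[\ell,m]_t=[\ell_t,m]_1=0$ for every $t$. ∎

**Proof of Theorem 1.** Consider any martingale standard. Its free statistics form the orthogonal complement $\mathcal L$ of the variables
$$h\,(m-m_t),\quad m\text{ protected},\ t\in[0,1],\ h\text{ bounded and }\mathcal F_t\text{-measurable}.\tag{A.6}$$
A signal is admissible if and only if each of these variables is orthogonal to every $\mathbf 1\{s\in B\}$, that is, if and only if $\mathbb P[s\in B\mid\theta]\in\mathcal L$ for all $B$. So the standard is linear, and $\mathcal M_0$ is the closed span of (A.6).

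Suppose that it is separated, and let $\ell$ be free and $m$ protected. Then $\ell_tm_t$ is a martingale, and hence so is $[\ell,m]$. The latter has finite variation and, by separation, is continuous. So it vanishes. The covariation of $\ell$ with each variable in (A.6) then vanishes too. By the Kunita–Watanabe inequality, so does its covariation with every element of $\mathcal M$. Theorem 2 and Proposition 1 show that the standard is universal.

Conversely, let a standard be universal. Take the pair $(\mathcal L,\mathcal M)$ from Proposition 1 and the filtration from Theorem 2, and protect all of $\mathcal M$. For $\ell\in\mathcal L$ and $m\in\mathcal M$, the product $\ell_tm_t$ is a martingale, so $\ell$ is free. Every free statistic lies in $\mathcal L$, as one sees by taking $t=0$. By the first paragraph, this martingale standard equals the given one. It is separated because $[\ell,m]=0$ has no jumps. ∎

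**Proof of Theorem 3.** Under every equivalent prior, conditional independence given $y(\theta)$ is the linear standard with $\mathcal L=L^2(\sigma(y))$. This space has the stopping property, since a multiple of $\ell^+$ serves as $e$.

Conversely, the sets $\mathcal T$ and $D$ in the proof of Proposition 1 are the same for all equivalent priors. Let $d\in D$ with $|d|\le1$ and $d^+\ne0$. Consider the prior with density proportional to $1$ on $\{d>0\}$ and to $1/n$ elsewhere. For large $n$, Step 3 of that proof gives $e_n\in\mathcal T$ with $e_n\le d^+$ and, under the original prior,
$$\mathbb E[e_n]=\mathbb E[d^+]-\mathbb E[d^-]/n.$$
Hence $e_n\to d^+$, and $d^+\in\mathcal T$. So $\mathcal L$ is a closed vector lattice that contains the constants.

The events whose indicators lie in $\mathcal L$ therefore form a σ-algebra $\mathcal Y$. Since $\mathbf 1\{\ell>c\}=\lim_n\min\{n(\ell-c)^+,1\}$, we have $\mathcal L=L^2(\mathcal Y)$. By separability, $\mathcal Y$ is generated up to null sets by a random variable $y(\theta)$. A signal is thus admissible if and only if its conditional distribution given $\theta$ depends only on $y$. ∎

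**Proof of Proposition 2.** The dominant signal in the proof of Proposition 1 is uniform and satisfies $\mathbb E[\phi;s^\star\le p]=\Lambda(p)$. So $\mathbb E[\phi\mid s^\star]=\Lambda'(s^\star)$, which has distribution $\overline F_\phi$. Every admissible signal induces a contraction of $\overline F_\phi$ by dominance. Conversely, every contraction admits a martingale coupling with $\overline F_\phi$ (Strassen 1965), and so is induced by a garbling of $s^\star$.

A signal that minimizes squared error maximizes the variance of the posterior mean. A contraction of $\overline F_\phi$ with the same finite variance equals $\overline F_\phi$. ∎

**Proof of Proposition 3.** Let $\mathcal G_k=\sigma(\theta_1,\dots,\theta_k)$. For $\mathcal G_k$-measurable $a$ with values in $[0,1]$, put
$$\Phi_k(a)=\mathbb E\Big[\int_{1-a}^1G_k^{-1}(v)\,dv\Big].$$
Then $\Lambda(p)$ is the maximum of $\Phi_n(a_n)$ over $[0,1]$-valued martingales $(a_k)$ with $a_0=p$ and $a_k=a_{k-1}$ for $k\in K$. If $k\in K$, Fubini's theorem gives $\Phi_k(a_{k-1})=\Phi_{k-1}(a_{k-1})$.

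If $k\notin K$, let $\xi$ have conditional distribution $G_k$ given $\mathcal G_k$, and hence $G_{k-1}$ given $\mathcal G_{k-1}$. Then $\Phi_k(a_k)$ is the maximum of $\mathbb E[\xi;B]$ subject to $\mathbb P[B\mid\mathcal G_k]=a_k$. Maximizing also over $a_k$ with conditional mean $a_{k-1}$ leaves only the constraint $\mathbb P[B\mid\mathcal G_{k-1}]=a_{k-1}$, and so gives $\Phi_{k-1}(a_{k-1})$. Backward induction yields $\Lambda(p)=\Phi_0(p)$. ∎
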